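\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\e}{\epsilon}
\newcommand{\dv}{d_\mathsf{v}}
\newcommand{\dc}{d_\mathsf{c}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ls}{\widetilde{L}}
\newcommand{\eunc}{\e^*_{\mathsf{unc}}}
\newcommand{\esc}{\e^*_{\mathsf{SC}}}
\newcommand{\ed}{\e^*_{\mathsf{d}}}
\newcommand{\estr}{\e^*_{\mathsf{str}}}
\newcommand{\emax}{\e^*_{\mathsf{Max}}}
\newcommand{\Eig}{E_{\mathsf{ig}}}
\newcommand{\Est}{E_{\mathsf{st}}}
\newcommand{\vu}{v_{\mathsf{u}}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{SC-LDPC Streams Dope Themselves: Sharp Thresholds and Saturation Without Termination on the BEC}
\author{Claude}
\date{Autonomous unpublished manuscript}
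\maketitle

\begin{abstract}
In a semi-infinite spatially-coupled low-density parity-check (SC-LDPC) chain, rare events stall decoding waves, but they also start new ones. We analyze this competition for regular ensembles with variable degree at least three over the binary erasure channel under sliding window decoding. The stream length, the component block length $N$, and the window size tend to infinity in this order. For semi-structured ensembles, we take any doping pattern whose density evolution threshold is below that of full termination and repeat it at intervals that grow subexponentially in $N$. We prove that the stream has a sharp threshold strictly between these two thresholds, at the crossing of two large-deviation exponents. This holds even with no doping at all. We further prove that for every erasure probability below the Maxwell threshold there is a time-invariant coupling for which the bit error rate of the undoped, unterminated stream vanishes. The same holds for exactly regular tail-biting codes of length exponential in $N$. On sufficiently long chains, threshold saturation thus requires no boundary, no known bits, and no rate loss.
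\end{abstract}

\begin{IEEEkeywords}
Spatially-coupled LDPC codes, doping, streaming, window decoding, threshold saturation, large deviations.
\end{IEEEkeywords}

\section{Introduction}

Under belief propagation (BP) decoding over the binary erasure channel (BEC), terminated spatially-coupled low-density parity-check (SC-LDPC) codes~\cite{FZ,Lent} approach the Maxwell threshold of the underlying uncoupled ensemble~\cite{KRU,Yedla}. This \textit{threshold saturation} is produced by decoding waves that start at the boundaries of the chain. If the boundaries are removed, density evolution returns the BP threshold of the uncoupled ensemble~\cite{Cost}. Some well-protected region has therefore been regarded as indispensable.

A stream decoded with a sliding window (SW)~\cite{Iyen} appears to need such regions again and again, since every wave eventually stalls and the errors then propagate. \textit{Doping} supplies them by fixing all~\cite{Zhu} or some~\cite{Camm} of the variable nodes (VNs) in a few spatial positions. The size of the region needed to start a wave was studied in~\cite{Camm,Calt}. For the multidimensional coupling of~\cite{Ohashi}, Kasai~\cite{Kasai} recently proved that a bounded shortened region suffices. These analyses are based on density evolution, in which the component block length $N$ tends to infinity while the number of positions is fixed.

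Sokolovskii, Graell i Amat, and Br\"annstr\"om~\cite{Soko21} considered semi-infinite doped chains with finite $N$. Building on the scaling laws in~\cite{OU,Soko20}, they modeled a doping point as a random switch that acts either as a termination or not at all. They assigned the switch a Gaussian success probability and used it on both sides of the density evolution threshold $\ed$ of the doping pattern. Their model is heuristic, but it points to a basic question. A doping point that almost never works may still be good enough if the wave it starts stalls even more rarely. What, then, is the threshold of a stream, and how much doping does a stream need?

In this paper, we answer these questions for the long-run bit error rate (BER) of regular ensembles over the BEC, for large $N$ and then large window size. We first consider the semi-structured ensemble of~\cite{OU,Soko21} between its uncoupled threshold $\eunc$ and its terminated threshold $\esc$. We prove the all-or-nothing behavior observed in~\cite{Soko21} in a form that remains valid on exponentially rare events. We then show that the BER tends to zero if waves are ignited at a larger exponential rate than they stall, and to the BER of the uncoupled ensemble in the opposite case (Theorem~\ref{th:law}). If $\ed<\esc$ and the doping interval grows subexponentially in $N$, the transition occurs at a single point $\estr$, and
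\begin{equation}
\ed<\estr<\esc \label{eq:strict}
\end{equation}
(Theorem~\ref{th:thr}). In particular, an undoped, unterminated stream has a strictly better threshold than the uncoupled ensemble. Finally, we show that a time-invariant coupling with two length scales brings the undoped stream arbitrarily close to the Maxwell threshold (Theorem~\ref{th:sat}). As the degrees grow, this gives exactly regular tail-biting codes that approach the capacity of the BEC with vanishing BER under BP decoding.

These results are compatible with density evolution because they concern chains whose length is at least exponential in $N$. They allow exponentially long outages, as long as these occupy a vanishing fraction of the stream, and they make no claim about frame error rates. The underlying mechanism, growth from a rare droplet, is familiar from bootstrap percolation~\cite{vE,AL}.

\section{Preliminaries}

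We fix $\dc>\dv\ge3$ and a \textit{coupling set} $\Oc\subseteq\{0,\dots,m\}^{\dv}$. Each position $i$ contains $N$ VNs, divided evenly into \textit{classes} $\sigma=(i,\boldsymbol o)$ with $\boldsymbol o\in\Oc$. The $k$th half-edge of a VN of class $(i,\boldsymbol o)$ goes to position $i+o_k$. Each position thus receives $n=\dv N$ half-edges. They are matched to the $n$ sockets of its $n/\dc$ check nodes (CNs) uniformly at random, independently across positions. Parallel edges count with multiplicity. We use two coupling sets:
\begin{itemize}
\item The \textit{semi-structured} ensemble~\cite{OU} has $\Oc=\{(0,1,\dots,\dv-1)\}$ and $m=\dv-1$. Its classes are its positions.
\item The \textit{two-scale} ensemble with integer parameters $M\ge w$ has $\Oc=\{k_1+Mk_2:0\le k_1,k_2<w\}^{\dv}$ and $m=(w-1)(M+1)$.
\end{itemize}
Both are time-invariant and $(\dv,\dc)$-regular, with design rate $1-\dv/\dc$.

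A \textit{doping pattern} $\Pt$ consists of a finite, possibly empty, set $\mathcal D\subset\Z$ and rational numbers $\alpha_i\in(0,1]$, $i\in\mathcal D$. A \textit{doping point} at $p$ fixes $\alpha_iN$ VNs at each position $p+i$. Doping points recur every $\Ls$ positions. The remaining VNs are erased independently with probability $\e\in(0,1)$. Throughout, $N$ ranges over the multiples of a fixed integer that makes all node counts integral.

At step $t=0,1,\dots$, the SW decoder peels the CNs in positions $[t,t+W)$ until none has residual degree one, and then outputs position $t$. Recovered values are kept. Let $p_t$ be the expected fraction of erasures in that output. We study
\begin{equation}
P_{\mathsf b}(N,W)=\limsup_{L\to\infty}\frac1L\sum_{t=0}^{L-1}p_t,
\qquad
P_\infty=\lim_{W\to\infty}\limsup_{N\to\infty}P_{\mathsf b}(N,W).
\end{equation}
The outer limit exists by monotonicity in $W$. Nothing below depends on whether the VNs at negative positions are known, so the receiver may join the stream at any point.

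A \textit{segment} $U=[j,j+K)$ consists of the CNs in these positions and the VNs in positions $[j-m,j+K)$. Its \textit{core} is the largest set of its erased VNs to which no CN of $U$ has exactly one edge. This is the set left by peeling on $U$, and it can only shrink when VNs are revealed. The \textit{cut} $j$ is the set of VN positions $[j-m,j)$; only these VNs can be adjacent to CNs both before $j$ and from $j$ on. The segment $[j,j+K)$ is \textit{terminated} if the VNs of cut $j$ are revealed, and \textit{open} if they pass through the channel as usual.

We write $\beta(\eta)$ for any nonnegative quantity that tends to zero with $\eta$ and does not depend on $N$, $K$, or $W$. For example, a cut has at most $\mathrm e^{\beta(\eta)N}$ subsets of $O(\eta N)$ VNs.

\section{Density Evolution and Decoding Trajectories}

Our analysis tracks only the \textit{profile} $v=(v_\sigma)$, i.e., the fraction of each class that is still erased. We first express density evolution in terms of profiles and then relate it to the peeling decoder.

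\subsection{Thresholds via Subsolutions}

Let $g(x)=1-(1-x)^{\dc-1}$, and define the increasing bijection $Y$ of $[0,1]$ by $Y(xg(x))=g(x)$. Since $Y(s)/s$ is decreasing,
\begin{equation}
Y(\theta s)\ge\theta Y(s),\qquad 0\le\theta\le1. \label{eq:scale}
\end{equation}
Let $\bar v_u$ be the average of $v_\sigma$ over the half-edges arriving at position $u$, and let $\e_\sigma$ be the mean erasure probability in class $\sigma$. We define the monotone map
\begin{equation}
F(v)_\sigma=\e_\sigma\prod_{k=1}^{\dv}Y(\bar v_{i+o_k}),\qquad \sigma=(i,\boldsymbol o), \label{eq:F}
\end{equation}
and call $v$ a \textit{subsolution} if $v\le F(v)$.

Density evolution iterates the map $\Phi$, where $\Phi(x)_u$ is the average, over the half-edges arriving at $u$, of $\e_\sigma$ times the product of $g(x)$ over the destinations of the other half-edges of the same VN. If $x$ is defined by $x_ug(x_u)=\bar v_u$, the average of $F(v)$ at $u$ equals $g(x_u)\Phi(x)_u$. Since $g(x)\ge x$, for every $\gamma\ge0$,
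\begin{equation}
v_\sigma\le F(v)_\sigma+\gamma^2\text{ for all $\sigma$ attached to $u$}
\quad\Longrightarrow\quad x_u\le\Phi(x)_u+\gamma. \label{eq:vx}
\end{equation}
Conversely, a nonzero fixed point $x$ of $\Phi$ gives the nonzero fixed point $v_\sigma=\e_\sigma\prod_kg(x_{i+o_k})$ of $F$. Hence density evolution converges to zero if and only if there is no nonzero subsolution.

On constant profiles without doping, $F$ reduces to $f(v)=\e Y(v)^{\dv}$. For $v=xg(x)$ we have $f(v)/v=\e g(x)^{\dv-1}/x$, and
\[
\frac{xg'(x)}{g(x)}=\frac{\dc-1}{\sum_{k=0}^{\dc-2}(1-x)^{-k}}
\]
decreases strictly from $1$ to $0$. So $f(v)/v$ first rises from zero, with positive derivative, and then falls. Its maximum equals one at $\e=\eunc$. For $\e>\eunc$, the map $f$ has two positive fixed points $\vu<v^*$, we have $f(v)>v$ exactly between them, and $f'(\vu)>1$. The value $v^*=v^*(\e)$ is the asymptotic BER of the uncoupled ensemble under BP decoding.

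We fix, once and for all, $a>0$ such that $Y(v)^{\dv}<v$ for $0<v\le2a$. Then
\begin{equation}
0<v\le f(v)\quad\Longrightarrow\quad v>2a\ \text{ and }\ \e\ge\eunc. \label{eq:a}
\end{equation}
This applies, in particular, to the supremum of any nonzero subsolution.

From here to the end of Section~\ref{sec:law}, the ensemble is semi-structured, except in Lemma~\ref{le:track}. Then $F(v)_i$ is $\e_i$ times a product over all intervals of length $\dv$ that contain $i$, so statements about profiles have mirror images. We define
\begin{align*}
\esc&=\inf\{\e:\text{the undoped chain has a nonzero finitely supported subsolution}\},\\
\ed&=\inf\{\e:\text{the chain on $\Z$ with one doping point has a nonzero subsolution}\}.
\end{align*}
These are the density evolution thresholds of long terminated chains and of an isolated doping point. We have $\eunc\le\ed\le\esc\le\dv/\dc$, the last inequality by the capacity bound, and $\ed=\eunc$ for the empty pattern.

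A \textit{front} is a nonzero nondecreasing subsolution of the undoped chain that tends to zero at $-\infty$. If $v$ is a nonzero subsolution of the undoped chain with $v_i\le a$ for all $i<0$, then its running maximum $\sup_{k\le i}v_k$ is a front. Indeed, it is a supremum of shifted subsolutions, and its left limit vanishes by~\eqref{eq:a}.

A front $z$ can be \textit{trimmed} with any small tolerance $\delta>0$. There is an $i_1$ with $z_{i_1}>0$ and $z_{i_1-1}\le\delta z_{i_1}$. Otherwise $z$ would be positive and satisfy $z_i\le f(z_{i+m})\le f(\delta^{-m}z_i)=o(z_i)$ as $i\to-\infty$. Setting $z$ to zero before $i_1$ multiplies each $\bar z_u$, $u\ge i_1$, by at least $1-m\delta$, and leaves it unchanged for $u\ge i_1+m$. By~\eqref{eq:scale}, the trimmed profile satisfies $z\le F(z)$ up to a factor $1+O(\delta)$ at $m$ positions, and exactly elsewhere.

\begin{lemma}\label{le:front}
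There is a front at $\e=\esc$ and none at any smaller $\e$. Moreover, $\eunc<\esc$.
\end{lemma}
\begin{IEEEproof}
Take nonzero finitely supported subsolutions for a sequence $\e\downarrow\esc$, shifted so that the first value above $a$ is at position $0$. The running maximum of a subsequential limit is a front at $\esc$.

Given a front at $\e$, trim it to obtain $z$, and form $\min\{z_i,z_{2i_2-i}\}$ with $i_2$ large. This is a nonzero finitely supported subsolution at $\e(1+O(\delta))$. Hence $\e\ge\esc$.

Suppose that $z$ is a front at $\eunc$. There, $f(v)\le v$, with equality only at $0$ and at one positive point, which must be the right limit $z_\infty$. The inequality of arithmetic and geometric means gives $z_i\le\dv^{-1}\sum_{u=i}^{i+m}f(\bar z_u)$, so
\[
0\le\frac1{\dv}\sum_{u=i}^{i+m}\bigl(\bar z_u-f(\bar z_u)\bigr)\le\frac1{\dv}\sum_{u=i}^{i+m}\bar z_u-z_i .
\]
The right side is an average of $z_{i+k}-z_i$ with weights symmetric in $k$. Its sum over $|i|\le L$ therefore tends to zero as $L\to\infty$. Thus $\bar z_u\in\{0,z_\infty\}$ for all $u$. This is impossible, because $\bar z$ rises from $0$ to $z_\infty$ in increments of at most $z_\infty/\dv$.
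\end{IEEEproof}

The next lemma says that a wave crosses an arbitrarily long interval despite small perturbations. It is stated for the undoped map and so applies whenever $\e_i\le\e$.

\begin{lemma}\label{le:wave}
For $\e<\esc$ and $\eta>0$, there are $\gamma\in(0,\eta)$ and $D$ with the following property. If $v\le\gamma$ on cut $j$ and $v\le F(v)+\gamma$ on $[j,j']$, then $v\le\eta$ on $[j,j'-D]$.
\end{lemma}
\begin{IEEEproof}
We may assume $\eta\le a$. Take counterexamples with $\gamma\to0$ and $D\to\infty$, and set them to zero before the cut. Then $v\le F(v)+\gamma$ on $(-\infty,j']$. Shift the first value above $\eta$ to position $0$. A subsequential limit is a nonzero subsolution that is at most $a$ at negative positions. Its running maximum is a front, contrary to Lemma~\ref{le:front}.
\end{IEEEproof}

We also need to continue a profile by a constant. The following is a local version of the one-sided constructions in~\cite{KRU,Yedla}.

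\begin{lemma}\label{le:flat}
For a profile $v$, let $\mu_i=\max_{|k-i|\le m}v_k$, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that there is no doping in $[i,\infty)$, and let $\hat v$ equal $v$ up to $i$ and $\mu_i$ beyond. Then $F(\hat v)_k\ge F(v)_k$ for $k\le i$, and $F(\hat v)_k\ge F(\hat v)_i$ for $k>i$.
\item[(b)] Suppose also that $(1-\delta)\mu_i\le v_i\le F(v)_i$, and let $\tilde v$ equal $v$ up to $i$ and $v_i$ beyond. Then $\tilde v_k\le(1-\delta)^{-\dv}F(\tilde v)_k$ for all $k>i$, and for all $k\le i$ with $v_k\le F(v)_k$.
\item[(c)] If $v_{i_0}\ge\gamma>0$, then some $i$ within distance $m\delta^{-1}\ln(1/\gamma)$ of $i_0$ satisfies $v_i\ge\max\{\gamma,(1-\delta)\mu_i\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a), note that $\hat v\ge v$ up to $i+m$. Moreover, the average of $\hat v$ over $[u-m,u]$ is nondecreasing for $u\ge i$, since each shift replaces a value of at most $\mu_i$ by $\mu_i$. Part (b) follows from (a), \eqref{eq:scale}, and $\tilde v\ge(1-\delta)\hat v$. For (c), start at $i_0$ and move to a position attaining $\mu_i$ as long as $v_i<(1-\delta)\mu_i$. Each move multiplies the value by more than $\mathrm e^{\delta}$, and values are at most one.
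\end{IEEEproof}

\subsection{Decoding Trajectories}

Consider peeling on a segment $U$, always using the degree-one CN with the smallest label. Let $F^U$ be the map~\eqref{eq:F} with the factors for positions outside $U$ omitted. A position is \textit{$\gamma$-typical} if each of its classes satisfies
\begin{itemize}
\item $v_\sigma\ge\e_\sigma-\gamma$ before peeling starts,
\item $v_\sigma\ge F^U(v)_\sigma-\gamma$ before and after every peeling step, and
\item $v_\sigma\le F^U(v)_\sigma+\gamma$ when peeling ends.
\end{itemize}
The following bound refines the usual analysis of peeling~\cite{Luby,JL} by charging each atypical position separately.

\begin{lemma}\label{le:track}
Consider any coupling set, and let the VNs be erased independently with arbitrary probabilities. For each $\gamma>0$ there is a $c(\gamma)>0$, depending otherwise only on $\dv$, $\dc$, and $|\Oc|$, such that
\[
\Pr\{\text{at least $k$ positions are not $\gamma$-typical}\}=O\bigl(\mathrm e^{-c(\gamma)kN}\bigr).
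\]
The implied constant may depend on the length of $U$, but not on the erasure probabilities.
\end{lemma}
\begin{IEEEproof}
We reveal the erasures and then expose the matchings in $U$ only as needed. The half-edges of a known or newly recovered VN are exposed one by one, and each meets a uniformly random unexposed socket. We call this a \textit{removal}. The last socket of the chosen degree-one CN meets a uniformly random unexposed half-edge. We call this a \textit{pivot}. Let $A_u$ be the number of unexposed sockets at $u$. Let $x_u$ and $y_u$ be the products of $1-1/A_u$ over the past removals and pivots at $u$, respectively, with $A_u$ evaluated just before each. Then $A_u=nx_uy_u$, and $\bar v_u=x_uy_u$ between peeling steps.

Let $V_\sigma$ be the number of erased VNs in class $\sigma$. For $2\le l\le\dc$, let $S_{u,l}$ count the sets of $l$ unexposed sockets that share a CN at $u$. A removal at $u$ multiplies $S_{u,l}$ by $1-l/A_u$ in conditional expectation, and a pivot does not change it. A pivot at $u$ multiplies $V_\sigma$ by $1-l/A_u$ in conditional expectation, where $l$ is the number of half-edges that a VN of class $\sigma$ sends to $u$.

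For each of these quantities, the deviations from the conditional expectations are bounded and add up to a martingale. By summation by parts, while the relevant $A_u$ are at least $\dc$, the quantity differs from its initial value times the product of the factors by at most twice the maximal modulus of its martingale. We add one martingale per class for the centered number of channel erasures.

Fix $\sigma$ and small constants $\zeta'\ll\zeta\ll\gamma$. Suppose that the martingales of $\sigma$ and of its adjacent positions $u\in U$ stay within $\pm\zeta'N$. If one of these positions has $A_u<\zeta n$, then both $v_\sigma$ and $F^U(v)_\sigma$ are below $\gamma$. Otherwise, replacing $1-l/A_u$ by $(1-1/A_u)^l$ changes the products by $O(1/(\zeta n))$. Up to errors $O(\zeta')+o(1)$, we obtain
\[
v_\sigma=\e_\sigma\prod_{k:\,i+o_k\in U}y_{i+o_k},\qquad
\frac1n\sum_{l=2}^{\dc}(-1)^l\,l\,S_{u,l}=\frac1{\dc}\sum_{l=2}^{\dc}(-1)^l\,l\binom{\dc}{l}x_u^l=x_ug(x_u).
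\]
The alternating sum of the $S_{u,l}$ counts the unexposed sockets on CNs of residual degree at least two. It is at most $A_u$, with equality when peeling ends. Since $x_u\ge\zeta$, we get $y_u\ge g(x_u)$ and hence $y_u\ge Y(\bar v_u)$, with equality at the end, up to errors that vanish with $\zeta'$ and $1/N$. So $\sigma$ meets the three conditions for large $N$.

Each martingale is relevant to a bounded number of classes. Thus $k$ atypical positions force $k'\ge k/C$ martingales to leave $[-\zeta'N,\zeta'N]$, where $C$ depends only on $\dv,\dc,|\Oc|$. Fix $k'$ martingales and their exit directions, stop each at its exit, and add them with the corresponding signs. Each exposure affects a bounded number of martingales, and each martingale is affected at $O(N)$ predictable times. Azuma's inequality bounds the probability that the sum reaches $k'\zeta'N$ by $\exp(-\Omega(\zeta'^2k'N))$. The number of choices does not depend on $N$.
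\end{IEEEproof}

At typical positions, the decoder cannot cross a strict subsolution.

\begin{lemma}\label{le:barrier}
Let $I$ be a set of $\gamma$-typical positions of a segment, and let $z$ be a profile with $F(z)\ge z+2\gamma$ on $I$. If $N$ is large in terms of $\gamma$ and the final profile is at least $z$ outside $I$, then it is at least $z$ on $I$.
\end{lemma}
\begin{IEEEproof}
Initially, $v_i\ge\e_i-\gamma>z_i$ on $I$. At the first step after which $v_i<z_i$ for some $i\in I$, we still have $v\ge z-1/N$ everywhere. Hence $v_i\ge F^U(v)_i-\gamma\ge F(z)_i-\gamma-o(1)>z_i$, a contradiction.
\end{IEEEproof}

\subsection{Decoding Is All or Nothing}

Let $\eunc<\e<\esc$ and $0<\eta<\min\{a/2,v^*-\vu\}$. A cut is \textit{$\eta$-low} if the final profile is at most $\eta$ on it, and \textit{$\eta$-high} if it is at least $v^*-\eta$ on it. Note that $v^*-\eta>2a$. A position is \textit{ordinary} if it is $\gamma$-typical, has erasure probability $\e$, and has all its CNs in the segment.

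\begin{lemma}\label{le:dich}
For all sufficiently small $\gamma$ and large $D$ and $N$, any $D$ consecutive ordinary positions contain a cut that is $\eta$-low or $\eta$-high.
\end{lemma}
\begin{IEEEproof}
Otherwise, take counterexamples with $\gamma\to0$ and $D,N\to\infty$, center their final profiles, and pass to a limit. The closure of the shifts of this limit, in the product topology, contains a minimal nonempty closed shift-invariant set $\Omega$. Its elements are fixed points of $F$, and none is the constant $0$ or $v^*$.

Every finite piece of a $z\in\Omega$ is approximated arbitrarily well by pieces of the counterexamples. By Lemma~\ref{le:barrier}, $z$ therefore cannot be \textit{raised}: there is no $z'$ that equals $z$ outside a nonempty finite interval $I$ and satisfies $z<z'<F(z')$ on $I$. We now construct such a $z'$.

Suppose that $\Omega$ contains a constant, necessarily $\vu$. The Jacobian of $F$ there is a symmetric nonnegative irreducible band matrix with row sums $f'(\vu)>1$. Its restriction to a long interval $I$ has a Perron eigenvalue above one. Adding a small positive multiple of the Perron vector raises the constant.

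Suppose that $\Omega$ contains no constant, and let $\mu=\max_{z\in\Omega}z_0$. Some $z\in\Omega$ has $z_0=\mu>z_1$, since otherwise an element would equal $\mu$ on a half-line and the constant $\mu$ would lie in $\Omega$. Let $\hat z$ equal $z$ up to $0$ and $\mu$ beyond. Then $F(\hat z)_0>F(z)_0=\mu$, and Lemma~\ref{le:flat}(a) gives $F(\hat z)_k\ge F(\hat z)_0>\mu$ for all $k>0$. Some element of $\Omega$ has the mirror property. By minimality, $z$ approximates that element around arbitrarily distant positions $i_2>0$. Replacing $z$ by $\mu+s$ on $(0,i_2)$, with $s>0$ small, raises $z$.
\end{IEEEproof}

\begin{proposition}\label{pr:aon}
For every $C>0$ there is a $k$, independent of the segment length, with the following property. In a segment with at most one doping point, and with arbitrary erasure probabilities on one cut, all but $k$ cuts are $\eta$-low or $\eta$-high with probability $1-O(\mathrm e^{-CN})$.
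\end{proposition}
\begin{IEEEproof}
Let $\eta_1<\eta$ be the tolerance given by Lemma~\ref{le:wave}. Choose $\gamma\le\eta_1$ small enough for Lemma~\ref{le:dich} with $\eta_1$ and for Lemma~\ref{le:barrier} with the constant $v^*-\eta$. By Lemma~\ref{le:track}, with the stated probability the number of nonordinary positions is bounded independently of the segment length.

Consider a long maximal interval of ordinary positions. If it contains an $\eta_1$-low cut, Lemma~\ref{le:wave} and its mirror image give $v\le\eta$ except within a bounded distance of its ends. Otherwise, Lemma~\ref{le:dich} gives an $\eta_1$-high cut near each end. Lemma~\ref{le:barrier} then gives $v\ge v^*-\eta$ between these two cuts.
\end{IEEEproof}

Lemma~\ref{le:wave} also applies across a doping point. So when all positions of an open segment are typical, either all but boundedly many cuts are low or all but boundedly many are high. This is the switch observed in~\cite{Soko21}. Because $C$ is arbitrary, Proposition~\ref{pr:aon} also describes the core on exponentially rare events, which is what we need next.

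\section{The Threshold of a Stream}\label{sec:law}

\subsection{Ignition and Stalling Exponents}

Let $q_{K,N}$ be the probability that the core of an undoped terminated segment of length $K$ has more than $aKN$ VNs. Let $\psi_{K,N}$ be the probability that the core of an open segment of length $K$ has at most $aKN$ VNs, maximized over the location of a single doping point, which may lie outside the segment. The \textit{stalling} and \textit{ignition exponents} are
\begin{equation}
\Est(\e)=\liminf_{K\to\infty}\lim_{N\to\infty}-\frac1N\ln q_{K,N},\qquad
\Eig^{\Pt}(\e)=\liminf_{K\to\infty}\lim_{N\to\infty}-\frac1N\ln\psi_{K,N}. \label{eq:exp}
\end{equation}
The first is nonincreasing in $\e$, the second is nondecreasing, and $\Eig^{\Pt}\le\Eig^{\emptyset}$.

\begin{lemma}\label{le:exist}
The inner limits in~\eqref{eq:exp} exist in $[0,\infty]$.
\end{lemma}
\begin{IEEEproof}
Fix the segment, the doping location, and either event. We first reduce to configurations that parallel peeling finishes in a bounded number of rounds.

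Let $\Delta=\lceil\tau N\rceil$ with $\tau$ small. At a position $u$, let $s_1,\dots,s_p$ be the pivot sockets in their order of use, let $h_1,\dots,h_p$ be their half-edges, and put $\Delta'=\min\{\Delta,p\}$. Rematch $h_{k+\Delta'}$ to $s_k$ for $k\le p-\Delta'$. For $k\le\Delta'$, match $h_k$ to the $k$th smallest, by label, of the last $\Delta'$ pivot sockets, and declare its VN received. Do this at every position.

The old core is still a stopping set. Every other erased VN now has a CN whose remaining neighbors are known or were originally recovered at least $\Delta$ steps earlier. Here we use that a CN has at most one pivot socket. So the core is unchanged, and parallel peeling reaches it within $T=\lceil(K+m)/\tau\rceil$ rounds.

The original configuration is determined by the new one and the \textit{sets} of the last $\Delta'$ pivot sockets. Indeed, these give the ordered lists $h_1,\dots,h_{\Delta'}$ and thus the original erasures. We can then rerun the original decoder: when it selects $s_k$ with $k>\Delta'$, the old partner of $s_k$ is the new partner of $s_{k-\Delta'}$. Each new configuration therefore has at most $(\sum_{l\le\Delta}\binom nl)^K$ preimages, and their probabilities exceed its own by a factor of at most $(1-\e)^{-K\Delta}$. Requiring that peeling end within $T$ rounds thus changes the exponent by an amount that vanishes with $\tau$.

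It remains to show that the limit exists for fixed $T$. We count types, as in~\cite{BC}. Label each VN by its recovery round in $\{0,\dots,T,\infty\}$. Label each edge by the label of its VN and the largest label of the other VNs of its CN. A known VN has label $0$, and an erased VN has one plus the smallest second label on its edges. By induction on the round, these local rules have at most one solution, and they have one exactly when peeling ends within $T$ rounds.

Group the VNs by position and by whether they are doped. A \textit{type} lists the counts $\boldsymbol t_G$ of valid label patterns in each group $G$ and the counts $\boldsymbol t_u$ among the CNs at each $u$. Both must induce the same counts $\boldsymbol\omega_u$ of edge labels. A type with $e_1$ erased and $e_0$ received VNs has probability
\begin{equation}
\e^{e_1}(1-\e)^{e_0}\prod_G\binom{|G|}{\boldsymbol t_G}\prod_u\binom{n/\dc}{\boldsymbol t_u}\binom{n}{\boldsymbol\omega_u}^{-1}. \label{eq:type}
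\end{equation}
By Stirling's formula, this equals $\exp(-N\mathcal I+O(\ln N))$, where $\mathcal I$ is a continuous function of the type divided by $N$. There are polynomially many types, they determine the core size, and a sum of types is a type. A type in the event at size $N_0$ gives one at every large $N$: take $\lfloor N/N_0\rfloor$ copies and add a type without erasures. The normalized types converge. Hence the limit exists and is the infimum of $\mathcal I$ over the types in the event.
\end{IEEEproof}

\begin{lemma}\label{le:ends}
Suppose $\ed<\esc$. Both exponents are positive on $(\ed,\esc)$. Moreover, $\Eig^{\Pt}(\e)\to0$ as $\e\downarrow\ed$, and $\Est(\e)\to0$ as $\e\uparrow\esc$.
\end{lemma}
\begin{IEEEproof}
If all positions of a long terminated segment are typical, Lemma~\ref{le:wave} with $\eta=a/2$ bounds its core by $(aK/2+O(1))N$. Lemma~\ref{le:track} gives $\Est>0$.

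Next, take a nonzero subsolution of the doped chain at some $\e'\in(\ed,\e)$. By Lemma~\ref{le:wave} and~\eqref{eq:a}, it exceeds a fixed positive number somewhere in every cut. Apply Lemma~\ref{le:flat}(b),(c) on both sides of the doping point with $\e'(1-\delta)^{-2\dv}<\e$. We obtain a subsolution $z$ at a parameter below $\e$ that is eventually constant in each direction, and both constants exceed $2a$ by~\eqref{eq:a}. Since $z$ takes finitely many values, at $\e$ the difference $F(z)-z$ is bounded away from zero on $\{z>0\}$. If all positions are typical, Lemma~\ref{le:barrier} bounds the core from below by $(2aK-O(1))N$, wherever the doping point lies. Thus $\Eig^{\Pt}>0$.

For the two limits we change the measure. If an event has probability tending to one under modified erasure probabilities $\e_i'$, its exponent is at most $\sum_i d(\e_i'\|\e)$, where $d$ is the binary divergence.

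Fix $\e_1\in(\ed,\esc)$ and let $\gamma$ be given by Lemma~\ref{le:wave} for $\e_1$ and $a/2$. For small $\delta$, use the erasure probability $\e'=\ed(1-\delta)^{3\dv}$ on an interval $J$ of length $C_0/\delta$ centered at the doping point. If $C_0$ is large, independently of $\delta$, every profile with $v\le F(v)$ on $J$ satisfies $v<\gamma$ on some cut in $J$. Otherwise, Lemma~\ref{le:flat}(b),(c), applied on both sides, would give a nonzero subsolution at $\e'(1-\delta)^{-2\dv}<\ed$. By compactness, the same holds if $v\le F(v)+\gamma'$ on $J$ with $\gamma'$ small. Place $J$ in the middle of a long open segment and let $\e<\e_1$. Lemmas~\ref{le:wave} and~\ref{le:track} show that the core has at most $aKN$ VNs with probability tending to one. Hence
\[
\limsup_{\e\downarrow\ed}\Eig^{\Pt}(\e)\le|J|\,d(\e'\|\ed)=O(\delta).
\]

Finally, take a front at $\esc$, trim it with tolerance $\delta$, and shift it so that $i_1=0$. Its right limit $z_\infty$ lies in $[\vu,v^*]$, evaluated at $\esc$. Choose $i_2>2m$ with $z_{i_2}>z_\infty-\delta$, and replace the profile beyond $i_2$ by a constant in $(\vu,v^*)$ within $\delta$ of $z_\infty$. At $\esc$, the result satisfies $z\le F(z)$ except at $3m$ positions, where it does so up to a factor $1+O(\delta)$. Beyond $i_2+m$, the inequality is strict for all $\e$ close to $\esc$.

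Use a suitable erasure probability $\esc+O(\delta)$ at the $3m$ positions, and $2\esc-\e$ on the rest of $[0,i_2+m]$. The inequality is then uniformly strict on $[0,\infty)$. By Lemmas~\ref{le:track} and~\ref{le:barrier}, the core of a long terminated segment $[0,K)$ exceeds $aKN$ with probability tending to one. Hence $\limsup_{\e\uparrow\esc}\Est(\e)=O(\delta^2)$. In both cases, let $\delta\to0$.
\end{IEEEproof}

To exclude an interval on which the exponents coincide, we use a differential inequality in the manner of Aizenman and Grimmett~\cite{AG}.

\begin{lemma}\label{le:strict}
The exponent $\Eig^{\Pt}$ is finite and strictly increasing on $(\ed,\esc)$.
\end{lemma}
\begin{IEEEproof}
Conditioning on one fully received cut and applying Lemmas~\ref{le:wave} and~\ref{le:track} gives $\Eig^{\Pt}\le-m\ln(1-\e)$. By positivity, it now suffices to prove
\begin{equation}
\Eig^{\Pt}(\e-C\theta)\le(1-\theta)\Eig^{\Pt}(\e) \label{eq:AG}
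\end{equation}
for small rational $\theta\in(0,1/4)$, with $C$ independent of $\theta$.

Fix an open segment and a doping location, and let $N_i$ be the number of undoped VNs at position $i$. We regard known VNs as unused sockets and take $N$ suitably divisible. Consider an auxiliary model with $(1-2\theta)N_i$ VNs at position $i$. Of the $n/\dc$ CNs at each position, a fraction $2\theta$ are optional, each absent independently with probability $s\le1/2$. Half-edges are injected uniformly into the sockets that are present; there are always enough. Let $p(s,\e)$ be the probability of the event $\mathcal S$ that the core has at most $aKN$ VNs.

At $s=1/2$, exactly half of the optional CNs are absent at every position with probability $N^{-O(1)}$. The model is then the ensemble of size $(1-\theta)N$ with some VNs revealed. So the ignition probability at that size is at most $N^{O(1)}p(1/2,\e)$.

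Deleting a CN can be realized by moving its half-edges to uniformly random free sockets. If $\mathcal S$ holds afterwards, it also holds in the original graph with the neighbors of this CN revealed. For a fixed graph, revealing these at most $\dc$ VNs one by one increases the probability of $\mathcal S$ by at most $(1-\e)^{-\dc}$ times the sum of their pivotal probabilities for $\mathcal S$. We sum this bound over the optional CNs. Conditioning on the presence of a CN costs a factor of at most $2$. The CNs present at a position are exchangeable, and at most a fraction $4\theta$ of them are optional. Each VN has at most $\dv$ CNs. Russo's formula therefore gives
\[
\partial_sp\le-8\dv(1-\e)^{-\dc}\,\theta\,\partial_\e p .
\]
Consequently, $p(1/2,\e)\le p(0,\e')$ with $\e'=\e-4\dv(1-\e)^{-\dc}\theta$.

It remains to restore the missing VNs. Let $X\sim\mathrm{Bin}((1-2\theta)N_i,\e')$ and $X'\sim\mathrm{Bin}(N_i,(1-2\theta)\e')$. By concavity, $\mathbb E z^X\le\mathbb E z^{X'}$ for $0<z\le1$. The Chernoff bound for a binomial lower tail is tight within a factor $N+1$, so $\Pr\{X\le k\}\le(N+1)\Pr\{X'\le k\}$. Given the numbers of erasures, the probability of $\mathcal S$ is the same nonincreasing function in the model with $s=0$ and in the ensemble of size $N$. Summing over the polynomially many erasure counts shows that $p(0,\e')$ is at most $N^{O(1)}$ times $\psi_{K,N}$ at $(1-2\theta)\e'$. The shift in $\e$ does not depend on $K$, and~\eqref{eq:AG} follows from Lemma~\ref{le:exist}.
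\end{IEEEproof}

\subsection{Error Rates for Periodically Doped Streams}

\begin{theorem}\label{th:law}
Consider the semi-structured ensemble with $\eunc<\e<\esc$ and any doping pattern $\Pt$. Let $\Ls\to\infty$ and $N^{-1}\ln\Ls\to\lambda\in[0,\infty)$ as $N\to\infty$, and put
\[
E=\min\{\Eig^{\Pt}(\e)+\lambda,\ \Eig^{\emptyset}(\e)\}.
\]
\begin{enumerate}
\item[(a)] If $E<\Est(\e)$, then $P_\infty=0$.
\item[(b)] If $E>\Est(\e)$, then $\liminf_{N\to\infty}P_{\mathsf b}(N,W)\ge v^*(\e)$ for every fixed $W$, and $P_\infty=v^*(\e)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Fix $b$ strictly between $E$ and $\Est$, and let $\ell=\lceil\mathrm e^{bN}\rceil$. To analyze the output at a position $t$ far from the start, we look back $\ell$ positions. We choose a small accuracy $\eta'$, then a much smaller $\eta$, and then large segment lengths $K,K'$. Low and high refer to $\eta$, and Proposition~\ref{pr:aon} is used with $C=b+1$. In (a), $W$ is chosen last; in (b), it is given in advance.

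\textit{Part (a).} Call cut $j$ \textit{cleared} if after step $j$ each of its positions has at most $\eta N$ erased VNs. We establish three facts.

\textit{1) A cut is cleared in $[t-\ell,t]$.} By Proposition~\ref{pr:aon}, a core of at most $aK'N$ VNs has a low cut, except on an event of probability $O(\mathrm e^{-CN})$. Choose $K'$ to nearly attain the lower limit in~\eqref{eq:exp}. The interval $[t-\ell,t]$ contains $\mathrm e^{(b-o(1))N}$ independent open segments of length $K'$. If $b>\lambda$, it also contains $\mathrm e^{(b-\lambda-o(1))N}$ independent ones placed optimally relative to a doping point. Since $b>E$, one of them has a low cut with probability tending to one. If $W\ge K'$, that cut is cleared.

\textit{2) Cleared cuts renew themselves.} Call a subset $Z$ of a cut \textit{small} if it has at most $\eta N$ VNs per position. Let $\mathcal H_j$ be the event that, for every small $Z$, the segment $[j,j+K)$ with $Z$ as the erased set of cut $j$ has a low cut $j'>j$. If cut $j$ is cleared and $\mathcal H_j$ holds, a cut in $(j,j+K]$ is cleared, provided $W\ge K$. We claim that
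\begin{equation}
\Pr\{\mathcal H_j\text{ fails}\}\le\mathrm e^{\beta(\eta)N}\bigl(q_{K+\dv,N}+O(\mathrm e^{-CN})\bigr)=o(1/\ell). \label{eq:H}
\end{equation}
Doping only helps, so we omit it. Fix $Z$. If no cut $j'>j$ is low, then outside the exceptional event of Proposition~\ref{pr:aon} the core $S$ has more than $a(K+\dv)N$ VNs.

We embed $S$ in the terminated segment $[j-\dv,j+K)$. Fix a set $Z'$ of $2|Z|$ VNs at position $j-\dv$, and $|Z|$ CNs at each position in $[j-\dv,j)$. Require that $Z\cup Z'$ be erased, that $Z'$ fill the first two sockets of these CNs, and that the half-edges of $Z$ arriving at these positions use their third sockets. This event is independent of $S$ and has probability at least
\[
\e^{3|Z|}\left[\binom n{2|Z|}\binom n{|Z|}\right]^{-\dv}\ge\mathrm e^{-\beta(\eta)N}.
\]
On it, $S\cup Z'$ is a stopping set of the terminated segment. A union bound over $Z$ gives the inequality in~\eqref{eq:H}. The final estimate holds for small $\eta$ and large $K$ because $b<\Est$.

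\textit{3) A nearby cleared cut suffices.} By 1) and 2), with probability tending to one some cut $j\in(t-K,t]$ is cleared. Let $\gamma,D$ be given by Lemma~\ref{le:wave} for $\eta'$, and let $\eta\le\gamma$ satisfy $\beta(\eta)<c(\gamma)$. By Lemma~\ref{le:track} and a union bound, with probability tending to one all positions of $[j,j+W)$ are $\gamma$-typical, for all these $j$ and all small $Z$. For $W>K+D+m$, the output at $t$ then has at most $\eta'N$ erasures. The estimates are uniform in $t$, so $P_\infty\le\eta'$.

\textit{Part (b).} We must show that little information leaks through a failure. Let $\Rc_j$ be the part in cut $j$ of the core of the open segment $[j-D',j+D')$. The iterates of $f$ starting from $1$ decrease to $v^*$. Iterating $v\le F(v)+\gamma$ inward from the ends of the segment and using Lemma~\ref{le:track}, we can choose $D'$ so that
\begin{equation}
\Rc_j\text{ has at most $(v^*+\eta)N$ VNs per position} \label{eq:R}
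\end{equation}
except with exponentially small probability. The same argument shows that $P_\infty\le v^*$. The events~\eqref{eq:R} are independent for distant $j$. Thus, with probability $1-O(\mathrm e^{-CN})$, the number of cuts of a segment that violate~\eqref{eq:R} is bounded independently of its length.

Consider a segment $[j_1,j_2)$ in which a fixed subset of one cut is revealed. Call a cut $j$ \textit{blocked} if $j_1+D'\le j\le j_2-D'-W$ and all but at most $2m\eta N$ VNs of $\Rc_j$ lie in the core. For $j$ in this range, the part of the core in cut $j$ is contained in $\Rc_j$, so a high cut satisfying~\eqref{eq:R} is blocked. Hence Proposition~\ref{pr:aon} holds with ``blocked'' in place of ``high.''

Call cut $j$ \textit{stuck} if the SW decoder has recovered at most $2m\eta N$ VNs of $\Rc_j$ by the end of step $j$. The core of a terminated segment $[j_1,j_2)$ is a stopping set for all CNs before $j_2$. Therefore its blocked cuts are stuck. A core of more than $aK'N$ VNs has many cuts that are not low, so an undoped terminated segment of length $K'$ has a blocked cut with probability at least $q_{K',N}-O(\mathrm e^{-CN})$. There are $\Omega(\ell)$ independent such segments in $[t-\ell,t]$. Since $b>\Est$, for suitable $K'$ this interval contains a stuck cut with probability tending to one.

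Suppose that cut $j$ is stuck, and let $Z$ be the VNs of $\Rc_j$ recovered by the end of step $j$. Let $S$ be the core of an open segment $[j-D',j_2)$, $j_2\ge j+D'$, with $Z$ revealed. Then
\begin{equation}
\text{no VN of $S$ in a position $\ge j-m$ is recovered by the end of step $j_2-W$.} \label{eq:shield}
\end{equation}
Indeed, consider the first such VN to be recovered. It cannot be recovered by a CN in $[j,j_2)$, which has a second neighbor in $S$ in a position $\ge j-m$. If it is recovered by a CN before $j$, then it lies in cut $j$ and is recovered before step $j$. It then belongs to $\Rc_j$ and hence to $Z$, which is disjoint from $S$.

Let $\mathcal G_j$ be the event that, for every set $Z$ of at most $2m\eta N$ VNs of cut $j$, the open segment $[j-D',j-D'+K)$ with $Z$ revealed has a blocked cut $j'>j$. By~\eqref{eq:shield}, if cut $j$ is stuck and $\mathcal G_j$ holds, a cut in $(j,j+K]$ is stuck.

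If there is no such blocked cut for a given $Z$, then outside the exceptional event all but boundedly many cuts are low, and the core has at most $aKN$ VNs. Revealing $Z$ is the same as conditioning on an event of probability at least $(1-\e)^{|Z|}$. Therefore
\[
\Pr\{\mathcal G_j\text{ fails}\}\le\mathrm e^{\beta(\eta)N}\bigl(\psi_{K,N}+O(\mathrm e^{-CN})\bigr),
\]
where $\psi_{K,N}$ may be taken for the empty pattern unless the segment meets a doping point. That happens for a fraction $O(1/\Ls)$ of all $j$. Since $b<E$, the failure probability averaged over $j$ is $o(1/\ell)$. On average over $t$, some cut $j\in(t-K,t]$ is thus stuck with probability tending to one.

For all but a vanishing fraction of $t$, the segments $[j-D',t+W+D')$ with these $j$ are undoped. In such an open segment, Lemmas~\ref{le:track} and~\ref{le:barrier} with the constant $v^*-\eta'$ give $v_t\ge v^*-\eta'$ except with probability $O(\mathrm e^{-c'N})$. Here $c'>0$ depends on $\eta'$ but not on $\eta$. Revealing $Z$ and taking a union bound over $Z$ multiplies this probability by $\mathrm e^{\beta(\eta)N}$, so it still vanishes for small $\eta$. By~\eqref{eq:shield}, the output at $t$ then has at least $(v^*-\eta')N$ erasures.
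\end{IEEEproof}

Theorem~\ref{th:law} determines the longest usable doping interval, the design parameter optimized in~\cite{Soko21}, to exponential order. If $\Eig^{\Pt}<\Est<\Eig^{\emptyset}$, the critical value of $N^{-1}\ln\Ls$ is $\Est-\Eig^{\Pt}$. If $\Eig^{\emptyset}<\Est$, no doping is needed.

\begin{theorem}\label{th:thr}
Consider the semi-structured ensemble with a doping pattern such that $\ed<\esc$, and let $\Ls\to\infty$ with $\ln\Ls=o(N)$. Then $\Eig^{\Pt}-\Est$ changes sign at a unique point $\estr\in(\ed,\esc)$, and
\[
P_\infty=\begin{cases}0,&\e<\estr,\\ v^*(\e),&\estr<\e<\esc.\end{cases}
\]
In particular, for all $\dc>\dv\ge3$, the undoped stream has a sharp threshold strictly between $\eunc$ and $\esc$.
\end{theorem}
\begin{IEEEproof}
The difference is strictly increasing by Lemma~\ref{le:strict}. By Lemma~\ref{le:ends} and monotonicity, it is negative near $\ed$ and positive near $\esc$. Apply Theorem~\ref{th:law} with $\lambda=0$, for which $E=\Eig^{\Pt}$. Values $\e\le\ed$ follow from the monotonicity of $P_\infty$ in $\e$. For the empty pattern, $\ed=\eunc<\esc$ by Lemma~\ref{le:front}.
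\end{IEEEproof}

\section{Threshold Saturation Without Doping}

The upper inequality in~\eqref{eq:strict} arises because one local fluctuation can block the whole chain. The two-scale ensemble is a two-dimensional array wound on a cylinder of circumference $M$. Starting a wave is still a local event there, whereas blocking it requires a number of defects proportional to $M$.

Let $H(y)=\int_0^yg^{-1}(s)\,\mathrm ds$. The Maxwell (or potential) threshold is
\begin{equation}
\emax=\max\{\e:H(y)\ge\e y^{\dv}/\dv\text{ for all }y\in[0,1]\}.
\end{equation}
It is the value to which randomly coupled terminated chains saturate as their coupling width grows~\cite{KRU,Yedla}. It tends to the capacity limit $\dv/\dc$ as the degrees grow at a fixed ratio~\cite{KRU}.

\begin{theorem}\label{th:sat}
Let $\dc>\dv\ge3$ and $\e<\emax$. There are $w$, $M$, and $b$ such that the undoped two-scale ensemble has the following properties.
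\begin{enumerate}
\item[(a)] The stream satisfies $P_\infty=0$, whether or not it starts from a termination.
\item[(b)] For the tail-biting code with $L\ge\mathrm e^{(b+1)N}$ positions, the ensemble-average BER under BP decoding, run to completion, tends to zero as $N\to\infty$.
\end{enumerate}
\end{theorem}

We lift the positions to $\Z^2$ by $\pi(p)=p_1+Mp_2$ and use the maximum norm. Density evolution becomes
\[
\Phi(x)_u=\frac{\e}{w^2}\sum_{k}\Bigl(\frac1{w^2}\sum_{k'}g(x_{u-k+k'})\Bigr)^{\dv-1},\qquad k,k'\in\{0,\dots,w-1\}^2,
\]
which does not involve $M$. Kasai~\cite{Kasai} proved that a bounded shortened region makes this recursion converge to zero. We need a decoded region that can be steered along a lane of bounded width under perturbations. We construct it by an energy argument and move it by sliding, following classical methods for elliptic equations~\cite{BL,BN}.

\begin{lemma}\label{le:bubble}
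Let $\e<\emax$. There are integers $w,r$ and constants $\eta_0,\gamma_0>0$ such that $g(s)^{\dv-1}\le s/2$ for $s\le2\eta_0$ and the following holds for every $x:\Z^2\to[0,1]$. Let $p:[0,1]\to\mathbb R^2$ be a continuous path. Suppose that $x<\eta_0$ within distance $r$ of $p(0)$, and that $x\le\Phi(x)+\gamma_0$ within distance $r$ of the path. Then $x<2\eta_0$ at every lattice point on the path.
\end{lemma}
\begin{IEEEproof}
Fix $\e'\in(\e,\emax)$. For functions on $\mathbb R^2$, let $(By)(p)=\int_{[0,1]^2}y(p+q)\,\mathrm dq$, and let $B^*$ be the adjoint of $B$. Put $X[y]=\e'B^*[(By)^{\dv-1}]$ and $\Lambda=[-R,R]^2$. Start from $y=0$ on $\Lambda$ and $y=1$ outside, and iterate $y\leftarrow g(X[y])$ on $\Lambda$ only. The iterates increase to a limit, which we also call $y$.

The functional
\[
\int_\Lambda H(y)-\frac{\e'}{\dv}\int_{[-R-1,R]^2}(By)^{\dv}
\]
is initially nonpositive. It never increases, because each update minimizes the upper bound obtained by linearizing its concave second term. By Jensen's inequality, the second integral is at most $\int_\Lambda y^{\dv}+8R+4$. Hence
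\[
(\emax-\e')\int_\Lambda y^{\dv}\le8R+4.
\]
Since $\Lambda$ has area $4R^2$, for any $\eta_0>0$ and large $R$ the function $X=X[y]$ is below $\eta_0$ at some point. We translate that point to the origin. The function $X$ is Lipschitz, equals $\e'$ outside a bounded set, and satisfies $g(X)\le y$.

Let $\Psi=X+\eta_0$, so that $g(\Psi)\le y+\dc\eta_0$. Using $(s+t)^{\dv-1}\le(\e'/\e)s^{\dv-1}+O(t^{\dv-1})$ and $\dv\ge3$, we get
\[
\e B^*[(Bg(\Psi))^{\dv-1}]\le X+O(\eta_0^2)\le\Psi-\eta_0/2
\]
for small $\eta_0$. The implied constant does not depend on $R$. We fix such an $\eta_0$, also satisfying $\e'+\eta_0\le1$ and the condition in the statement, and then fix $R$.

Put $\Psi_p(u)=\Psi((u-p)/w)$ and $\gamma_0=\eta_0/8$. The averages in $\Phi$ are Riemann sums for $B$ and $B^*$, with errors $O(1/w)$. For large $w$, therefore,
\begin{equation}
\Phi(\Psi_p)+\gamma_0<\Psi_p\quad\text{on $\Z^2$, for every }p\in\mathbb R^2. \label{eq:super}
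\end{equation}
Choose $r$ so that $\Psi_p=\e'+\eta_0$ beyond distance $r-w$ from $p$.

Let $\Gamma$ be the finite set of lattice points within distance $r$ of the path. On $\Gamma$ we have $x\le\e+\gamma_0<\e'+\eta_0$, and hence $x<\Psi_{p(0)}$. Suppose that $s$ is the first time at which $x_u=\Psi_{p(s)}(u)$ for some $u\in\Gamma$. Then $u$ is within $r-w$ of $p(s)$, so all arguments of $\Phi(x)_u$ lie in $\Gamma$. Monotonicity gives $x_u\le\Phi(\Psi_{p(s)})_u+\gamma_0$, contrary to~\eqref{eq:super}. Thus $x<\Psi_{p(s)}$ on $\Gamma$ for all $s$, and $\Psi(0)<2\eta_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sat}]
Take $w,r,\eta_0,\gamma_0$ from Lemma~\ref{le:bubble}. The constant $c(\gamma_0^2)$ of Lemma~\ref{le:track} does not depend on $M$. We may therefore choose $b$, an integer $k$, and $M$, in this order, such that
\begin{equation}
b=(2r+w+1)^2\ln\frac1{1-\e}+1,\qquad c(\gamma_0^2)\,k>b+1,\qquad M>kw^2(2r+1). \label{eq:M}
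\end{equation}
Given the final profile of a segment, define $x$ by $x_ug(x_u)=\bar v_u$ and lift it to $\Z^2$. Call a path \textit{admissible} if it meets the hypotheses of Lemma~\ref{le:bubble}. A cut is low if each of its positions has at most $\eta N$ VNs in the core.

We first record a consequence of the lemma.

\smallskip
\noindent$(*)$ \textit{For each $\xi>0$ there are $\gamma(\xi)\in(0,\gamma_0]$ and $D>r(M+1)$ with the following property. Suppose that $x\le\Phi(x)+\gamma(\xi)$ on an interval $J$ of positions, and that an admissible path ends at a point whose image under $\pi$ lies in $J$ at distance at least $D$ from its ends. Then every position of $J$ at distance at least $D$ from its ends has at most $\xi N$ VNs in the core.}
\smallskip

Indeed, the points that project into $J$ at distance more than $r(M+1)$ from its ends form a convex set, within which the path can be extended freely. So $x<2\eta_0$ there. Repeated use of $x\le\Phi(x)+\gamma$ and $g(s)^{\dv-1}\le s/2$ gives $x\le3\gamma$ farther inside. The first half-edges of the VNs of one position go to $w^2$ positions, so at most $3\gamma w^2n$ of these VNs lie in the core. This proves $(*)$.

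We now verify the three facts in the proof of Theorem~\ref{th:law}(a), with $\ell=\lceil\mathrm e^{bN}\rceil$. Given $\eta'$, choose $\eta$ so that $|\Oc|\eta\le\gamma(\eta')^2$ and $\beta(\eta)<\min\{1/2,c(\gamma(\eta')^2)\}$.

\textit{1)} In the middle of a long open segment, condition on receiving all VNs in the positions $\pi(p_0+[-r-w,r]^2)$, where $p_0\in\Z^2$. This event has probability at least $\mathrm e^{-(b-1)N}$ and makes $x=0$ within distance $r$ of $p_0$. With conditional probability tending to one, all positions are $\gamma(\eta)^2$-typical. Then \eqref{eq:vx} and $(*)$ give a low cut. Among the $\Omega(\ell)$ independent such segments in $[t-\ell,t]$, one has a low cut with probability tending to one.

\textit{2)} Fix a small erased set $Z$ on cut $j$, and consider the segment $[j,j+K)$. Extend its final profile by zero before the cut. Classes at positions before $j$ then have $v_\sigma\le|\Oc|\eta\le\gamma_0^2$. With probability $1-O(\mathrm e^{-(b+1)N})$, fewer than $k$ positions fail to be $\gamma_0^2$-typical. By~\eqref{eq:vx}, the inequality $x_u\le\Phi(x)_u+\gamma_0$ then fails at fewer than $kw^2$ positions $u<j+K-m$.

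Since $\pi(p)\equiv p_1\pmod M$, each such position rules out $2r+1$ residues of the column $p_1$. By~\eqref{eq:M}, some column has none of these positions within distance $r$. A path that starts far to the left, where $x=0$, and climbs this column is admissible until it approaches the right end of the segment.

With probability $1-O(\mathrm e^{-(b+1)N})$, the number of positions that are not $\gamma(\eta)^2$-typical is also bounded independently of $K$. For large $K$, there is then a long interval $J$ in the interior of the segment on which $x\le\Phi(x)+\gamma(\eta)$. The path reaches the middle of $J$, and $(*)$ gives a low cut $j'>j$. A union bound over $Z$ yields
\[
\Pr\{\mathcal H_j\text{ fails}\}=O\bigl(\mathrm e^{-(b+1/2)N}\bigr)=o(1/\ell).
\]

\textit{3)} With probability tending to one, all positions of $[j,j+W)$ are $\gamma(\eta')^2$-typical, for every $j\in(t-K,t]$ and every small $Z$. Extend the profile by zero as before and apply $(*)$ with $J=(-\infty,j+W-m)$. For large $W$, position $t$ has at most $\eta'N$ erasures.

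Hence $P_\infty\le\eta'$ for every $\eta'>0$, which proves (a). The argument for position $t$ involves only $\ell+O(1)$ consecutive positions. For large $N$, these have the same distribution in the tail-biting code, and BP decoding run to completion recovers everything that the SW decoder does. Since $b$ does not depend on $\eta'$, (b) follows.
\end{IEEEproof}

The value $\emax$ cannot be exceeded with any coupling set, by the counting argument of~\cite{MMU}. Let $y=Y(v^*)$. Without doping, after a large fixed number of BP iterations, a position has about $\e y^{\dv}N$ erased VNs and $\dv H(y)N$ CNs with an erased neighbor. For $\e>\emax$ the first number is larger, and each CN recovers at most one VN.

\section{Numerical Illustration}

We have not evaluated the exponents from~\eqref{eq:type}. The following estimate of the size of the effect is heuristic and is not used in any proof. The Gaussian models of~\cite{OU,Soko21} suggest
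\[
\Eig^{\Pt}\approx\frac{\kappa^2(\e-\ed)^2}{2\breve\nu},\qquad
\Est\approx\frac{\kappa_0^2(\esc-\e)^2}{2\breve\nu},\qquad
\estr\approx\frac{\kappa\,\ed+\kappa_0\,\esc}{\kappa+\kappa_0}.
\]
Here $\kappa$ is the scaling parameter of the doping pattern, $\breve\nu$ is the variance parameter of one wave, and $\kappa_0$ is half the two-wave steady-state slope of~\cite{OU}.

For the $(5,10)$ ensemble, $\esc\approx0.4994$ and $\kappa_0\approx2.1$. For three consecutive doped positions, \cite{Soko21} reports $\ed\approx0.4783$ and $\kappa\approx2.50$, which gives $\estr\approx0.488$. For the soft pattern of~\cite{Soko21}, with $\ed\approx0.4688$ and $\kappa\approx2.51$, the estimate is $0.483$. In both cases, the stream would recover almost half of the gap to full termination.

\section{Conclusion}

We proved that the threshold of a sparsely doped semi-structured SC-LDPC stream over the BEC is set by the competition between two rare events, the ignition and the stalling of a decoding wave. Whenever the density evolution threshold of the pattern is below that of full termination and the doping interval grows subexponentially in $N$, the threshold of the stream under SW decoding lies strictly between the two. The competition can be tilted by the choice of coupling. With two length scales, undoped and unterminated regular ensembles attain a vanishing BER at any prescribed erasure probability below the Maxwell threshold. Whether a useful part of this gain is available at practical chain lengths, and whether the results extend to BP decoding on other channels, remain open.

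\begin{thebibliography}{99}

\bibitem{FZ} A.~Jim\'enez Felstr\"om and K.~Sh. Zigangirov, ``Time-varying periodic convolutional codes with low-density parity-check matrix,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.

\bibitem{Lent} M.~Lentmaier, A.~Sridharan, D.~J. Costello, Jr., and K.~Sh. Zigangirov, ``Iterative decoding threshold analysis for LDPC convolutional codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~10, 2010.

\bibitem{KRU} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.

\bibitem{Yedla} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{Cost} D.~J. Costello, Jr., L.~Dolecek, T.~E. Fuja, J.~Kliewer, D.~G.~M. Mitchell, and R.~Smarandache, ``Spatially coupled sparse codes on graphs: Theory and practice,'' arXiv:1310.3724, 2013.

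\bibitem{Iyen} A.~R. Iyengar, P.~H. Siegel, R.~L. Urbanke, and J.~K. Wolf, ``Windowed decoding of spatially coupled codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, 2013.

\bibitem{Zhu} M.~Zhu, D.~G.~M. Mitchell, M.~Lentmaier, and D.~J. Costello, Jr., ``Decoder error propagation mitigation for spatially coupled LDPC codes,'' arXiv:2004.08530, 2020.

\bibitem{Camm} S.~Cammerer, V.~Aref, L.~Schmalen, and S.~ten Brink, ``Triggering wave-like convergence of tail-biting spatially coupled LDPC codes,'' arXiv:1507.01970, 2015.

\bibitem{Calt} F.~Caltagirone, S.~Franz, R.~Morris, and L.~Zdeborov\'a, ``Dynamics and termination cost of spatially coupled mean-field models,'' arXiv:1310.2121, 2013.

\bibitem{Ohashi} R.~Ohashi, K.~Kasai, and K.~Takeuchi, ``Multi-dimensional spatially-coupled codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.

\bibitem{Kasai} K.~Kasai, ``Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC,'' arXiv:2609.24568, 2026.

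\bibitem{Soko21} R.~Sokolovskii, A.~Graell i Amat, and F.~Br\"annstr\"om, ``On doped SC-LDPC codes for streaming,'' arXiv:2104.11090, 2021.

\bibitem{OU} P.~M. Olmos and R.~Urbanke, ``A scaling law to predict the finite-length performance of spatially-coupled LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~6, 2015.

\bibitem{Soko20} R.~Sokolovskii, A.~Graell i Amat, and F.~Br\"annstr\"om, ``Finite-length scaling of spatially coupled LDPC codes under window decoding over the BEC,'' arXiv:2003.04421, 2020.

\bibitem{vE} A.~C.~D. van Enter, ``Proof of Straley's argument for bootstrap percolation,'' \emph{J. Stat. Phys.}, vol.~48, 1987.

\bibitem{AL} M.~Aizenman and J.~L. Lebowitz, ``Metastability effects in bootstrap percolation,'' \emph{J. Phys. A}, vol.~21, 1988.

\bibitem{Luby} M.~G. Luby, M.~Mitzenmacher, M.~A. Shokrollahi, and D.~A. Spielman, ``Efficient erasure correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.

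\bibitem{JL} S.~Janson and M.~J. Luczak, ``A simple solution to the $k$-core problem,'' \emph{Random Struct. Algorithms}, vol.~30, 2007.

\bibitem{BC} C.~Bordenave and P.~Caputo, ``Large deviations of empirical neighborhood distribution in sparse random graphs,'' \emph{Probab. Theory Relat. Fields}, vol.~163, 2015.

\bibitem{AG} M.~Aizenman and G.~Grimmett, ``Strict monotonicity for critical points in percolation and ferromagnetic models,'' \emph{J. Stat. Phys.}, vol.~63, 1991.

\bibitem{BL} H.~Berestycki and P.-L. Lions, ``Une m\'ethode locale pour l'existence de solutions positives de probl\`emes semi-lin\'eaires elliptiques dans $\mathbb R^N$,'' \emph{J. Analyse Math.}, vol.~38, 1980.

\bibitem{BN} H.~Berestycki and L.~Nirenberg, ``On the method of moving planes and the sliding method,'' \emph{Bol. Soc. Brasil. Mat.}, vol.~22, 1991.

\bibitem{MMU} C.~M\'easson, A.~Montanari, and R.~Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, 2008.

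\end{thebibliography}

\end{document}
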